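# Stochastic Target Encirclement at Vanishing Circling Rate by Anti-synchronization Control via Two-range Bayesian Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast two agents must circle a non-cooperative target in order to stay centered on it. We consider a planar target that combines bounded maneuvers with Gaussian jitter of known variance. The agents measure exact ranges, have unsaturated inputs, and turn their baseline by an angle $\omega$ per step. Estimators that use only the difference of the squared ranges have root-mean-square error at least of order $\omega^{-1/2}$, even without maneuvers. We keep the anti-synchronization controller of Liu et al., with any gain in $(-1,0)$, and drive it by the Bayes filter for both ranges. If the maneuvers are independent of the jitter, every moment of the steady-state error is bounded uniformly in $\omega$. This includes $\omega=0$, unless the initial belief is exactly symmetric. If the target reacts to the agents, the error is $O(\log(1/\omega)/\log\log(1/\omega))$ as $\omega\to0$, and a sufficiently agile target attains this order.

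## I. Introduction

Encirclement allows a few vehicles to escort or monitor a target while sensing only distances to it. The circling motion serves two purposes. It surrounds the target, and it supplies the persistent excitation (PE) on which range-based estimators rely [3], [4]. In the scheme of Liu, Yuan, Meng, Su and Xie [1], a distributed anti-synchronization controller (DASC) holds two agents on opposite sides of the estimated target. The estimate is a least-squares fit to the difference of the two squared ranges. The later work [2] applies a Kalman filter to the same difference. Both analyses require the baseline between the agents to be persistently exciting.

These estimators discard the sum of the squared ranges, and there is reason to think that little is lost. The controller tries to put the target on the baseline, where neither range responds to first order to a transverse displacement. Moreover, the two ranges cannot distinguish the target from its mirror image across the baseline.

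The known remedy for such an ambiguity is deliberate probing. Two freely placed distance probes locate a moving point in two rounds [5]. The scalar integrator observed through its magnitude is a test problem in dual control [6], [7]. Kjellqvist [7] notes that an alternating feedback stabilizes it, lists the failure of myopic control among its difficulties, and designs a controller with finite $\ell_2$-gain. Certainty-equivalent control can stop learning in other problems as well [8], and it is compared with probing for action-dependent observations in [9].

In this paper, no probing is added. We leave the DASC unchanged, give it the Bayes estimate from both ranges, and determine how the error depends on the circling rate $\omega$. To our knowledge, this loop has not been analyzed before. Under the assumptions in the abstract, the contributions are as follows.

1. For a Brownian target with jitter variance $\sigma^2$, every estimator based on the difference alone has asymptotic mean-square error at least $\sigma^2/\sin\omega$ (Theorem 1). This benchmark is a routine Kalman computation.
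2. With both ranges, PE is unnecessary against bounded drift and escape boosts that are independent of the jitter. All moments of the steady-state error are bounded uniformly in $\omega\in[0,\pi/2]$, except from an exactly symmetric belief at $\omega=0$ (Theorem 2).
3. Against reactive targets with a large enough maneuver bound, the worst error of this loop has exact order $\log(1/\omega)/\log\log(1/\omega)$ as $\omega\to0$ (Theorem 3). With a small enough maneuver bound it stays bounded (Theorem 2).

The reason is that the symmetric belief becomes unstable when the target is far from the baseline. A slight preference for one side moves the baseline, and the next measurement magnifies the preference by a factor comparable to the distance of the target.

Two standard devices enter the proofs: negative powers of the distance to a repelling invariant set [10], and state-dependent drift criteria [11]. The evasion strategy of Theorem 3 resembles bursting in adaptive control [12].

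## II. Problem formulation

Two agents and one target move in the plane according to
$$x_i(k+1)=x_i(k)+u_i(k),\qquad s(k+1)=s(k)+h(k),\qquad h(k)=g(k)+w(k).\tag{1}$$
The *maneuver* satisfies $\|g(k)\|\le\bar g$. It covers both the slow drift and the bounded impulsive boosts of [1], with no restriction on the time between boosts. The *jitter* $w(k)\sim N(0,\sigma^2I_2)$ is the Brownian component proposed for future study in [1]. We choose the unit of length so that $\sigma=1$.

The closed-loop state at time $k$ and $g(k)$ are adapted to a filtration $\mathcal F_k$. The jitter $w(k)$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. Initial states are deterministic. A general target of this kind is called *reactive*. It is *oblivious* if the sequence $g$ is independent of the sequence $w$, and *Brownian* if $g\equiv0$.

The agents know their positions in a common frame and share the exact ranges $d_{is}=\|x_i-s\|$. As in [1], put $p_{12}=x_1-x_2$ and $d_{12}=\|p_{12}\|$, and define the anti-synchronization (AS) error
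$$e_s=x_1+x_2-2s.$$

**Problem 1.** Suppose that the DASC is driven by the Bayes estimate from both ranges. Determine the order of the steady-state AS error as the circling rate tends to zero, for oblivious and for reactive targets.

## III. Estimator and controller design

Let $\bar x=(x_1+x_2)/2$ and $\mathbf v=p_{12}/d_{12}$, and let $\mathbf n$ be $\mathbf v$ rotated by $\pi/2$. Write
$$z=s-\bar x=a\mathbf v+b\mathbf n,\qquad y=|b|,$$
so that $e_s=-2z$. The ranges give
$$a=\frac{d_{2s}^2-d_{1s}^2}{2d_{12}},\qquad y^2=\frac{d_{1s}^2+d_{2s}^2}{2}-\frac{d_{12}^2}{4}-a^2.\tag{2}$$
The variable $\varpi=p_{12}^Ts$ used in [1] carries only $a$.

### A. Estimator design

By (2), the target is at one of the points $s^\pm=\bar x+a\mathbf v\pm y\mathbf n$. Give them weights proportional to $e^{\pm\lambda}$. With $\phi(\xi)=e^{-\|\xi\|^2/2}$, define
$$f_k(\xi)=e^{\lambda(k)}\phi(\xi-s^+(k))+e^{-\lambda(k)}\phi(\xi-s^-(k)),\qquad 
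\lambda(k+1)=\frac12\log\frac{f_k(s^+(k+1))}{f_k(s^-(k+1))}.\tag{3}$$
The estimate is the weighted mean
$$\hat s=\bar x+a\mathbf v+q\mathbf n,\qquad q=y\tanh\lambda .\tag{4}$$

For a Brownian target, (3) is Bayes' rule and (4) is the posterior mean. We use the same estimator for all targets, with arbitrary $\lambda(0)\in\mathbb R$. It does not use $\bar g$. Since $\|s-\hat s\|=|b-q|\le\|e_s\|$, upper bounds on the AS error also bound the estimation error.

### B. Controller design

The DASC of [1] is
$$u_1=\alpha(x_1-\hat s+\zeta),\qquad u_2=\alpha(x_2-\hat s-\zeta),\qquad \zeta(k)=r[\cos\omega k,\ \sin\omega k]^T.\tag{5}$$
Throughout, $r>0$, $0\le\omega\le\pi/2$ and $-1<\alpha<0$. The simulation in [1] uses $\alpha=-0.85$. Put $\beta=-\alpha$ and $\rho=1-\beta$.

The baseline obeys $p_{12}(k+1)=\rho p_{12}(k)-2\beta\zeta(k)$, whatever the target does. In complex notation, it converges geometrically to $-2\beta re^{i\omega k}/(e^{i\omega}-\rho)$. We assume that it starts on this orbit. The frame $(\mathbf v,\mathbf n)$ then turns by exactly $\omega$ per step.

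A prime denotes the value at the next step. Let $h_\parallel,h_\perp$ be the components of $h$ along $\mathbf v',\mathbf n'$. Since $\bar x'=\bar x+\beta(\hat s-\bar x)$,
$$z'=P+h,\qquad P=\rho a\mathbf v+(b-\beta q)\mathbf n=\rho z+\beta(b-q)\mathbf n.\tag{6}$$
In components,
$$\begin{aligned}a'&=\rho a\cos\omega+(b-\beta q)\sin\omega+h_\parallel,\\ b'&=b\cos\omega+\mu+h_\perp,\qquad \mu=-\beta q\cos\omega-\rho a\sin\omega.\end{aligned}\tag{7}$$
Expanding the squares in (3) gives $\lambda'=F(y')$, where $F$ is the odd function
$$F(t)=\mu t+\frac12\log\frac{\cosh(A+\tilde yt)}{\cosh(A-\tilde yt)},\qquad \tilde y=y\cos\omega,\quad A=\lambda-\tilde y\mu+y\sin\omega\,(b\sin\omega+h_\parallel).\tag{8}$$

### C. Convergence analysis

We begin with a definition and five lemmas. Positive constants $c,C$ may change from line to line. They depend only on $\alpha$, $\bar g$ and, where present, the moment order $p$. The same holds for thresholds implicit in "large" and "small". In particular, none depends on $\omega$, the state or the target's strategy.

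We write $\mathbb P_k,\mathbb E_k$ for conditioning on $\mathcal F_k$, and use subscripts for time inside proofs. Given $\mathcal F_k$, the variables $h_\parallel,h_\perp$ are independent and Gaussian, with variance one and means bounded by $\bar g$.

**Definition 1.** The *asymmetry* of the loop and its truncation are
$$\psi=|q|+\omega(1+\|z\|),\qquad \kappa=\min\{1,\psi\}.\tag{9}$$

Thus $\kappa=0$ only when $\omega=0$ and $q=0$. From (6), (7) and $|q|\le y$,
$$\rho\|z\|-\|h\|\le\|z'\|\le\rho\|z\|+\beta|b-q|+\|h\|\le(1+\beta)\|z\|+\|h\|,\tag{10}$$
$$\|P\|\le\|z\|+|q|,\qquad|\mu|\le\psi,\qquad |b'-b-h_\perp|\le2\psi,\qquad |a'|\le\rho|a|+\psi+\|h\|.\tag{11}$$

**Lemma 1.** Let $\delta>0$, $\mu<0$ and $\tilde y\tanh A\ge(1+\delta)|\mu|$. For every $\epsilon>0$, the set $\{t:|F(t)|\le\epsilon|\mu|\}$ has Lebesgue measure at most $C_\delta\epsilon$, where $C_\delta$ depends only on $\delta$.

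*Proof.* We have $dF/dt=\mu+J(t)$, where
$$J(t)=\frac{\tilde y\sinh 2A}{2\cosh(A+\tilde yt)\cosh(A-\tilde yt)}.$$
On $[0,\infty)$, $J$ is log-concave and decreases from $\tilde y\tanh A$ to zero. Its average $\bar J(t)=t^{-1}\int_0^tJ$ also decreases between these limits.

Put $\varrho_0=(1+\delta)/(1+\delta/2)$ and $\theta=(\varrho_0-1)/\log\varrho_0>1$. Choose $\eta\in(0,\delta/2]$ with $(1+\eta)/\theta\le1-\eta$, and define $t_*$ by $\bar J(t_*)=(1+\eta)|\mu|$. On $[0,t_*]$ we then have $F(t)\ge\eta|\mu|t$.

Next, $\varrho=J(0)/J(t_*)\ge J(0)/\bar J(t_*)\ge\varrho_0$. Log-concavity gives $J(t)\ge J(t_*)\varrho^{1-t/t_*}$ on $[0,t_*]$, and averaging gives $\bar J(t_*)\ge\theta J(t_*)$. Hence $dF/dt\le-\eta|\mu|$ on $[t_*,\infty)$. Since $F$ is odd, the measure is at most $6\epsilon/\eta$. ∎

The next lemma shows that asymmetry is rarely lost abruptly, and that it is amplified far from the baseline.

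**Lemma 2.** Let $\kappa>0$ and $X=\kappa/\kappa'$.

(a) For $0<\epsilon<1$, $\mathbb P_k(X>\epsilon^{-3})\le C\epsilon$. In particular, $\kappa'>0$ almost surely.

(b) If $y\ge\max\{1,\|z\|/4\}$ and $\psi\le y^{1/2}$, then $\mathbb P_k(|q'|\le y^{3/4}\kappa)\le Cy^{-1/10}$.

(c) There is $C_0\ge2$ such that $\mathbb E_kX^\gamma\le C_0^\gamma$ for $0<\gamma\le1/8$. If also $Y\ge2$, $y\ge\max\{Y,\|z\|/4\}$ and $\kappa\le Y^{-1/2}$, then $\mathbb E_kX^\gamma\le(C_0Y^{-2/5})^\gamma$.

*Proof.* Let $\epsilon$ be small. We first show that
$$\omega(1+\|z\|)\le\epsilon^{1/2}|q|\tag{12}$$
implies
$$\mathbb P_k(|\lambda'|\le\epsilon|q|)\le C\epsilon.\tag{13}$$
Reversing the signs of $\mu$ and $A$ reverses the sign of $F$, so we may take $q>0$. By (12) and $q\le\|z\|$, we have $\omega\le\epsilon^{1/2}$ and $|\mu+\beta q|\le2\epsilon^{1/2}q$. If $|h_\parallel|\le\epsilon^{-1/4}$, then (8) gives
$$A-\lambda\ge y\,(|\mu|\cos\omega-\epsilon^{1/4}q)\ge0.$$
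Hence $\tilde y\tanh A\ge q\cos\omega\ge\beta^{-1/2}|\mu|$. Given $h_\parallel$, the function $F$ is fixed, $b'$ has a bounded density, and $|\lambda'|=|F(b')|$. Lemma 1 and the Gaussian tail of $h_\parallel$ prove (13).

(a) It suffices to treat small $\epsilon$. Suppose that (12) holds, so that $\psi\le2|q|$. Outside an event of probability $C\epsilon$, we have $|\lambda'|>\epsilon|q|$ and $y'>\epsilon$. Since $\tanh t\ge\frac12\min\{1,t\}$ for $t\ge0$, this gives $|q'|\ge\epsilon^2\kappa/4$ and $X\le\epsilon^{-3}$.

If (12) fails, then $\psi\le2\epsilon^{-1/2}\omega(1+\|z\|)$, while $\psi'\ge\omega(1+\|z'\|)$. The first inequality of (10) gives $X\le2\rho^{-1}\epsilon^{-1/2}(1+\|h\|)$, and Markov's inequality applies.

(b) We may take $y$ large. Put $\epsilon=y^{-1/5}$ and restrict to $\|h\|\le y/8$, which discards probability at most $Ce^{-cy^2}$. Then $y'\ge y/2$ by (11). If $|\lambda'|>\epsilon\psi/2$, then $|q'|\ge y^{4/5}\kappa/8>y^{3/4}\kappa$. It therefore suffices to bound the probability of $|\lambda'|\le\epsilon\psi/2$ by $C\epsilon^{1/2}$.

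Under (12), this follows from (13). Otherwise $\psi\le10\epsilon^{-1/2}\omega y$. The hypothesis $\psi\le y^{1/2}$ gives $|\lambda|\le1$, $|A|\le2y^{3/2}$ and $\tilde yy'\ge y^2/4$. Thus
$$\frac{\partial\lambda'}{\partial h_\parallel}=\frac{y\sin\omega}{2}\big[\tanh(A+\tilde yy')-\tanh(A-\tilde yy')\big]\ge\frac{\omega y}{2}.$$
For fixed $h_\perp$, the admissible $h_\parallel$ with $|\lambda'|\le\epsilon\psi/2$ form an interval of length at most $20\epsilon^{1/2}$.

(c) Part (a) gives $\mathbb E_kX^{1/4}\le C$. Under the additional hypotheses, (b) gives $X\le Y^{-1/2}$ outside an event of probability $CY^{-1/10}$. By Cauchy–Schwarz, $\mathbb E_kX^{1/8}\le CY^{-1/20}$. Both claims follow from Jensen's inequality. ∎

Once the asymmetry is not too small, a large error is halved in a bounded number of steps. This holds even when the filter is confident of the wrong side.

**Lemma 3.** There is an integer $T=T(\alpha)$ with the following property. Suppose that $\|z(k)\|=R$ and $\kappa(k)\ge R^{-1/2}$. Then the conditional probability that $\|z\|\le R/2$ at one of the next $T$ steps tends to one as $R\to\infty$, uniformly in $\omega$, the state and the target.

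*Proof.* Let $\Lambda=2\lambda\,\mathrm{sgn}(b)$ be the log-odds of the true side, so that $q=b\tanh(\Lambda/2)$. Let $Q=P-2b\mathbf n$ be the mirror candidate relative to $\bar x'$. Let $\mathcal R$ be the reflection in the line spanned by $\mathbf v'$, and put $G=\frac12\|\mathcal RP-Q\|$. By (3),
$$e^{-\Lambda'}=\frac{\phi(\mathcal Rz'-P)+e^{-\Lambda}\phi(\mathcal Rz'-Q)}{\phi(z'-P)+e^{-\Lambda}\phi(z'-Q)}.$$
Bound the denominator below by $\phi(h)$, and use $\|\xi+\xi_1\|^2\ge\frac12\|\xi\|^2-\|\xi_1\|^2$ in the numerator. This yields
$$\Lambda'\ge\min\{y'^2,\ \Lambda+G^2\}-\|h\|^2-1.\tag{14}$$
The fraction is also at most the larger of its two termwise ratios. The $\mathbf n'$-components of $P$ and $Q$ lie within $2y+\|h\|$ of $b'$, so
$$\Lambda'\ge2y'(y'-2y-\|h\|)\ge-\tfrac12(2y+\|h\|)^2.\tag{15}$$
Finally, the $\mathbf v'$-component of $\mathcal RP-Q$ is $2b\sin\omega$. Also $\big|\|P\|^2-\|Q\|^2\big|=4\beta|q|y$ and $\|P\|,\|Q\|\le2\|z\|$. Therefore
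$$G\ge\max\Big\{y\sin\omega,\ \frac{\beta|q|y}{2\|z\|}\Big\}.\tag{16}$$

Put $m=4(128/\beta)^2+4$ and choose $T$ with $2^m(1-\beta/4)^{T-m}\le1/2$. Shift the initial time to zero and let $H=R^{1/20}$. By Gaussian tails and Lemma 2, with probability tending to one the following hold for all $k<T$:

- $\|h_k\|\le H$ and $\kappa_k\ge R^{-0.52}$;
- $|q_{k+1}|>y_k^{3/4}\kappa_k$ whenever $y_k\ge R/8$ and the hypotheses of Lemma 2(b) hold.

On this event, take $R$ large and suppose that $\|z_k\|>R/2$ for all $k\le T$. Call $k<T$ a *miss* if $|b_k-q_k|>\|z_k\|/2$. At a miss, $y_k>\|z_k\|/4>R/8$ and $\Lambda_k<2$. By (10), $\|z\|$ is multiplied by at most $2$ at a miss and by at most $1-\beta/4$ otherwise. We obtain a contradiction by showing that there are at most $m$ misses.

*Step 1: confidence in the wrong side is used up.* Let $N_k=\max\{0,-\Lambda_k\}$. By (15) and (14),
$$N_1\le3R^2,\qquad N_{k+1}\le\max\{0,N_k-G_k^2\}+2H^2.$$
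Let $k_0$ be the first $k\ge1$ with $N_k\le2H^2$, capped at $T$. Telescoping gives $\sum_{k=1}^{k_0-2}G_k^2\le4R^2$. At a miss in this range, $\Lambda_k\le-2$, so $|q_k|\ge y_k/2$ and (16) gives $G_k\ge\beta R/128$. Thus there are at most $m-2$ misses before $k_0$. For $k_0\le k<T$ we have $N_k\le2TH^2$.

*Step 2: the next miss reveals the side.* Let $k_1\ge k_0$ be the next miss. If there is none, or if $k_1\ge T-2$, we are done.

If $\psi_{k_1}>y_{k_1}^{1/2}$, then (16) gives $G_{k_1}\ge cR^{1/2}$. Otherwise $|q_{k_1+1}|\ge cR^{0.23}$, and (10), (11) give $y_{k_1+1}\ge y_{k_1}/2\ge\|z_{k_1+1}\|/16$. Hence $G_{k_1+1}\ge cR^{0.23}$. In either case, $\Lambda_j+G_j^2\ge R^{1/5}$ for some $j\in\{k_1,k_1+1\}$.

*Step 3: no miss occurs after $j$.* We claim that, for $j<i\le T$,
$$y_i\le3^iR^{1/10}\qquad\text{or}\qquad\Lambda_i\ge R^{1/5}-2iH^2.$$
For $i=j+1$, this follows from (14). If the second alternative holds at $i$, then (14) gives the claim at $i+1$. If the first holds at $i$ and fails at $i+1$, then (15) gives $\Lambda_{i+1}\ge R^{1/5}$. Neither alternative is compatible with a miss, so the total is at most $m$. ∎

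Fix $p\ge1$. The Lyapunov function is
$$V=(1+\|z\|)^p\kappa^{-\gamma}.$$

**Lemma 4.** There are $\gamma_0\in(0,1/24]$ and $R_0$ such that the following holds for $0<\gamma\le\gamma_0$, with constants independent of $\gamma$. In every state with $\kappa>0$, $\mathbb E_kV'\le CV$. If moreover $R=\|z(k)\|\ge R_0$, there is a stopping time $k<\tau\le k+T$ with
$$\mathbb E_kV(\tau)\le\max\Big\{1-c,\ \exp\Big(\frac CR-\frac\gamma3\log R\Big)\Big\}V(k).\tag{17}$$

*Proof.* In each case we separate the two factors of $V$ by Cauchy–Schwarz. The first claim follows from (10) and Lemma 2(c). That lemma and optional stopping also give $\mathbb E_k(\kappa_k/\kappa_\tau)^{2\gamma}\le C_0^{2\gamma T}$ whenever $k\le\tau\le k+T$.

If $\kappa\ge R^{-1/2}$, let $\tau$ be the first time at which $\|z\|\le R/2$, capped at $k+T$. If $\kappa<R^{-1/2}$ and $y<R/4$, let $\tau=k+1$; then $\|z'\|\le(1-\beta/2)R+\|h\|$ by (10).

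In both cases the ratio $(1+\|z_\tau\|)/(1+R)$ is at most $2^T(1+\sum_{j=k}^{k+T-1}\|h_j\|)$, so all its moments are bounded. Using Lemma 3 in the first case, its $L^{2p}$ norm is at most $1-\beta/4$ for large $R$. Thus $\mathbb E_kV_\tau\le(1-\beta/4)C_0^{\gamma T}V_k$, which suffices for small $\gamma_0$.

In the remaining case, $\kappa<R^{-1/2}$ and $y\ge R/4$. Let $\tau=k+1$. By (11), $\|z'\|\le R+1+\|h\|$, so the first factor contributes at most $e^{C/R}$. By Lemma 2(c) with $Y=R/4$, the second contributes at most $R^{-\gamma/3}$. ∎

The last lemma is a drift criterion of the type in [11]. We prove it because its constants matter in Theorem 3.

**Lemma 5.** Let $V_k\ge0$ be adapted, with $V_0$ deterministic and $\mathbb E_kV_{k+1}\le C_1V_k$, where $C_1\ge1$. Suppose that for each $k$ there is a stopping time $k<\tau\le k+T$ with $\mathbb E_kV_\tau\le\vartheta V_k+K$, where $1/2\le\vartheta<1$. Then
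$$\mathbb EV_n\le2C_1^T\Big(\vartheta^{n/T}V_0+\frac{TK}{1-\vartheta}\Big).$$

*Proof.* Iterate the stopping times to obtain $0=t_0<t_1<\cdots$, and put $L=\vartheta^{-1/T}$. Then
$$\mathbb E\big[L^{t_{j+1}}V_{t_{j+1}}\mid\mathcal F_{t_j}\big]\le L^{t_j}(V_{t_j}+2K).$$
Let $t_*\le n$ be the first $t_j$ exceeding $n-T$. Summing up to $t_*$ gives
$$L^{n-T}\,\mathbb EV_{t_*}\le V_0+\frac{2KL^{n-T}}{1-L^{-1}}.$$
Now use $1-L^{-1}\ge(1-\vartheta)/T$ and $\mathbb EV_n\le C_1^T\,\mathbb EV_{t_*}$. ∎

We can now compare the estimators.

**Theorem 1.** Let the target be Brownian, and let (5) be driven by any causal estimator that uses only $\varpi$. Then, with $1/0=\infty$,
$$\liminf_{k\to\infty}\mathbb E\|s(k)-\hat s(k)\|^2\ge\frac1{\sin\omega},\qquad\liminf_{k\to\infty}\mathbb E\|e_s(k)\|^2\ge8+\frac4{\sin\omega}.$$

*Proof.* The observation $\varpi=p_{12}^Ts$ is linear with deterministic coefficients. The conditional covariance of $s_k$ is therefore $\Sigma_k\mathbf n_k\mathbf n_k^T$, where the Kalman recursion reads
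$$\Sigma_0=0,\qquad\Sigma_{k+1}=\frac{1+\Sigma_k}{1+\Sigma_k\sin^2\omega}.$$
This sequence increases to $1/\sin\omega$. Both $\hat s_k$ and $\bar x_{k+1}$ are functions of $\varpi_0,\dots,\varpi_k$. Hence $\mathbb E\|s_k-\hat s_k\|^2\ge\Sigma_k$ and $\mathbb E\|z_{k+1}\|^2\ge\Sigma_k+2$. ∎

**Theorem 2.** Consider the loop (3)–(5) with an oblivious target, and let $p\ge1$. There are $c,C,\gamma>0$, depending only on $\alpha,\bar g,p$, such that for every $\omega\in[0,\pi/2]$ and every initial state with $\kappa(0)>0$,
$$\mathbb E\|e_s(k)\|^p\le C+Ce^{-ck}(1+\|z(0)\|)^p\kappa(0)^{-\gamma}.\tag{18}$$
There is also $g_1=g_1(\alpha)>0$ such that (18) holds for every reactive target when $\bar g\le g_1$.

*Proof.* For an oblivious target, condition on $g$, so that it is deterministic. Lemma 4 handles large errors. The main task is to treat states with bounded error and very small asymmetry.

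Choose $Y\ge2$ so large that, in every state,
$$C_0Y^{-2/5}\le C_0^{-3},\qquad\mathbb E_k\exp\frac{2(1+\|h\|)}{\beta Y}\le e^{1/2}.$$
Put $T_0=\lceil256(Y+2)^2\rceil$. For the reactive claim, make these choices with the bound $\bar g=1$ and set $g_1=1/T_0$. Choose $\gamma\le\gamma_0$ such that $\eta=12\gamma\log C_0\le1/(2T_0)$. Then choose $R_1\ge R_0$ such that the exponential in (17) is at most $1/2$ for $R\ge R_1$.

Shift the current time to zero, and suppose that $\|z_0\|\le R_1$ and $\kappa_0\le\epsilon_1$. For an integer $M$, put $\epsilon_2=\min\{1/(2M),Y^{-1/2}\}$. We choose $M$, and then $\epsilon_1\le\epsilon_2$, below. Let $\tau$ be the first time at which $\kappa>\epsilon_2$, capped at $M$.

Call $k$ *good* if $y_k\ge Y\ge|a_k|$, and let $I_k$ count the instants before $k$ that are not good. By Lemma 2(c),
$$Z_k=(\kappa_0/\kappa_k)^{3\gamma}\,e^{\eta(3k/4-I_k)},$$
stopped at $\tau$, is a supermartingale.

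Let $S_k=b_0+\sum_{j<k}h_{\perp,j}$. On $\{\tau=M\}$, (11) gives $|b_k-S_k|\le1$ and $|a_{k+1}|\le\rho|a_k|+1+\|h_k\|$ for $k<M$. Hence, on this event, $I_M\le I^{(1)}+I^{(2)}$, where
$$I^{(1)}=\sum_{k<M}\mathbf 1\{|S_k|\le Y+1\},\qquad I^{(2)}=\frac1{\beta Y}\Big(R_1+\sum_{k<M}(1+\|h_k\|)\Big).$$
The choice of $Y$ and Jensen's inequality give $\mathbb Ee^{2\eta I^{(2)}}\le Ce^{\eta M/2}$.

For $1\le j\le T_0$, the increment $S_{k+j}-S_k$ is an $N(0,j)$ variable plus a term that is either deterministic or, when $\bar g\le g_1$, bounded by one. Thus
$$\mathbb P_k(|S_{k+j}|\le Y+1)\le(Y+2)/\sqrt j.$$
Each block of $T_0$ instants therefore contributes at most $T_0/8$ to $I^{(1)}$ in conditional mean. Since $2\eta T_0\le1$ and $e^t\le1+2t$ on $[0,1]$, conditioning block by block gives $\mathbb Ee^{2\eta I^{(1)}}\le Ce^{\eta M/2}$. By Cauchy–Schwarz,
$$\mathbb E\big[e^{\eta I_M};\ \tau=M\big]\le Ce^{\eta M/2},\tag{19}$$
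with $C$ independent of $M$.

By (11), $\|z_\tau\|\le R_1+\sum_{k<M}(1+\|h_k\|)$. Write $(\kappa_0/\kappa_M)^\gamma=Z_M^{1/3}e^{\eta(I_M-3M/4)/3}$. Hölder's inequality with three equal exponents and (19) give
$$\mathbb E[V_\tau;\ \tau=M]\le C(R_1+M)^pe^{-\eta M/12}\,V_0.$$
On the complementary event $\kappa_\tau>\epsilon_2$, so
$$\mathbb E[V_\tau;\ \tau<M]\le C(R_1+M)^p(\epsilon_1/\epsilon_2)^\gamma\,V_0.$$
Choose $M$, and then $\epsilon_1$, so that each bound is at most $V_0/4$.

The states not yet covered have $\|z\|\le R_1$ and $\kappa>\epsilon_1$. There $V\le C$, and so $\mathbb E_kV'\le C$. Lemma 5, with block length $\max\{T,M\}$, now gives (18). ∎

A reactive target can remain near the baseline on purpose, which defeats the occupation bound (19). The next theorem determines what it gains. Put
$$B=B(\omega)=\frac{\log(1/\omega)}{\log\log(1/\omega)}.$$

**Theorem 3.** Consider the loop (3)–(5), and let $p\ge1$. There are $c,C,\omega_0>0$, depending only on $\alpha,\bar g,p$, such that the following hold for $0<\omega\le\omega_0$ and every initial state.

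(a) Every reactive target satisfies $\limsup_{k\to\infty}\mathbb E\|e_s(k)\|^p\le CB^p$.

(b) If $\bar g\ge g_2$, where $g_2$ is an absolute constant, then some reactive target satisfies $\limsup_{k\to\infty}\mathbb E\|e_s(k)\|^p\ge cB^p$.

*Proof.* (a) Take $\gamma=1/\log(1/\omega)$ and $\vartheta=e^{-1/(12B)}$. Since $\kappa\ge\omega$, we have $1\le\kappa^{-\gamma}\le e$. For small $\omega$ we also have $\gamma\log B\ge1/(2B)$. Hence there is a constant $C_2\ge1$ such that the factor in (17) is at most $\vartheta$ for $R\ge C_2B$.

For $R_0\le R\le C_2B$, (17) gives
$$\mathbb E_kV_\tau\le e^{C/R}V_k\le\vartheta V_k+CB^{p-1}.$$
For $R<R_0$, one step gives $\mathbb E_kV'\le C$. Since $1-\vartheta\ge c/B$, Lemma 5 with $K=CB^{p-1}$ proves (a).

(b) We first bound the growth of the asymmetry from above. The formula for $J$ shows that $|J(t)|\le y|\tanh A|$ for all parameters, so $|F(t)|\le|t|(|\mu|+y|\tanh A|)$. Moreover,
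$$|\tanh A|\le|\tanh\lambda|+y|\mu|+\omega y(y+\|h\|),\qquad|\mu|\le|q|+\omega\|z\|.$$
Put $\Phi=(2+y^2)|q|$ and $\chi(t)=t^2(2+t^2)$. Since $|q'|\le y'|F(y')|$,
$$\Phi'\le\chi(y')\big[\Phi+2\omega(1+\|z\|+\|h\|)^3\big].\tag{20}$$
For a standard normal $W$, $\mathbb E\log W^2=-1.2703\ldots$, while $\mathbb E\log(2+W^2)\le\log3=1.0986\ldots$. Therefore
$$\mathbb E\log\chi(|W|)<-0.17.\tag{21}$$

The target repeats three stages of deterministic lengths. Let $\epsilon\in(0,1)$ be an absolute constant, chosen in Stage 2.

*Stage 1: wait.* The target uses $g=0$. Apply Theorem 2 conditionally at the start of the stage, where $\mathbb E\|z\|<\infty$ and $\kappa\ge\omega$. After sufficiently many steps, $\mathbb E\|z\|\le C$, so $\|z\|\le2C$ with probability at least $1/2$. One further Gaussian step gives $\|z\|\le\epsilon$ with probability at least $c$. We condition on this event and reset the time to zero.

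*Stage 2: hide at the center.* For $M=\lceil\log(1/\omega)\rceil$ steps, the target uses $g=-P\min\{1,\bar g/\|P\|\}$, with $g=0$ if $P=0$. Extend the jitter to negative times by independent copies. For $g_2\ge3$, define
$$D_k=\sup_{m\ge0}\sum_{j=k-m}^{k-1}(\|w_j\|+1-g_2).$$
The summands have negative mean and Gaussian tails. Thus $D_k$ is stationary and integrable, and $D_{k+1}=\max\{0,D_k+\|w_k\|+1-g_2\}$.

As long as $\Phi\le1$, induction using (11) and $\bar g\ge g_2$ gives $\|P_k\|\le\bar g+D_k$. Consequently,
$$\|z_{k+1}\|\le D_k+\|w_k\|,\qquad y_{k+1}\le D_k+|w_{\perp,k}|.$$
As $g_2\to\infty$, $D_0$ decreases to zero almost surely. By (21) and monotone convergence, we can fix $g_2$ so that $\mathbb E\log\chi(D_0+|w_{\perp,0}|)=-c_1\le-1/8$.

Let $\Pi_k=\prod_{j<k}\chi(D_j+|w_{\perp,j}|)$ and $\Psi_j=2(2+\bar g+D_{j-1}+\|w_{j-1}\|+\|w_j\|)^3$. The joint law of these sequences does not depend on $\omega$. As long as $\Phi$ has not exceeded one, (20) gives
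$$\Phi_k\le3\epsilon\,\Pi_k+\omega\sum_{j<k}\Psi_j\,\Pi_k/\Pi_j.$$

By the ergodic theorem, almost surely $\log\Pi_k=-c_1k+o(k)$ and $\log\Psi_k=o(k)$. Thus $\sup_k\Pi_k<\infty$, and the sum above is at most $e^{o(M)}$ uniformly for $k\le M$. Choose $\epsilon$ so that $3\epsilon\sup_k\Pi_k\le1/2$ with probability at least $0.9$. For small $\omega$, with probability at least $0.8$, we then have $\Phi\le1$ throughout the stage, and
$$\Phi_M\le\omega^{1/10},\qquad\|z_M\|\le\sqrt B.$$

*Stage 3: escape.* For $m=\lfloor B/320\rfloor$ steps, the target uses $g=\bar g\,\mathbf n'$. With probability tending to one as $\omega\to0$, all jitters in this stage have norm at most $B$, and $|\sum w_{\perp,k}|\le m$.

While $\psi\le1$, (11) gives $\|z\|,\|z'\|\le B^2$. Then (20) gives $\Phi'+\omega\le B^{16}(\Phi+\omega)$. Since $B\log B\le\log(1/\omega)$, we have $B^{16m}\le\omega^{-1/20}$. By induction, $\psi\le2\omega^{1/20}$ throughout the stage. At its end, (11) and $\bar g\ge3$ give
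$$b\ge\bar gm-m-4m\omega^{1/20}-\sqrt B\ge m.$$

Each cycle therefore ends with $\|e_s\|\ge2m$ with probability at least $c$, independently of $\omega$. This proves (b). ∎

## IV. Examples

No simulations or flight tests are reported. The following exact examples show the role of two hypotheses.

**A symmetric belief without circling.** Let $\omega=0$ and let the target be Brownian. The transverse coordinate is then the scalar integrator $b'=b-\beta q+w_\perp$, observed through $|b|$ and controlled by its posterior mean. This is the plant of [7] with Gaussian disturbances.

If $q(0)=0$, then $F\equiv0$ in (8). Hence $q\equiv0$ and $\mathbb E\|e_s(k)\|^2\ge4k$. If $q(0)\ne0$, however small, Theorem 2 bounds every moment. For gains $\beta\in(0,1)$, posterior-mean feedback thus fails to stabilize this plant exactly when the initial belief is symmetric.

**A target without jitter.** Keep the estimator (3), but let $w\equiv0$, $\omega>0$ and $\lambda(0)=0$. The trajectory
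$$s(k)=\bar x(0)+\frac{\bar g}{2\sin(\omega/2)}\,\mathbf n(k)$$
has steps of length $\bar g$. By induction, $a=q=\mu=A=0$, so the midpoint never moves and $\|e_s\|\equiv\bar g/\sin(\omega/2)$. These maneuvers are fixed in advance. By Theorem 2, adding the jitter to them reduces the steady-state error from order $1/\omega$ to order one.

## V. Conclusions

This paper has determined how the error of the anti-synchronization loop depends on the circling rate when both exact ranges are used. For a planar target with bounded maneuvers and Gaussian jitter, and gains in $(-1,0)$, the Bayes filter removes the need for persistent excitation against oblivious targets, apart from exactly symmetric starts. Against sufficiently agile reactive targets, the worst error has exact order $\log(1/\omega)/\log\log(1/\omega)$. Estimators based on the difference of the squared ranges incur at least order $\omega^{-1/2}$.

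The constants have not been optimized, so the results compare orders of growth and do not rank the estimators at a given rate. The gains $\alpha\le-1$, the maneuver bounds between $g_1$ and $g_2$, range noise, input saturation and three-dimensional targets remain open.
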